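\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, hyperref}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbY}{\mathbb{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\PD}{\mathrm{PD}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Increasing iterate averaging: a proof by evaluation at one point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal-dual methods for saddle-point problems are usually guaranteed to converge at the rate $O(1/T)$ only after their iterates are averaged. Gao, Kroer and Goldfarb showed that, for the nonlinear primal-dual algorithm, averaging with weights $t^q$ gives a residual of at most $(q+1)\Omega/T$. We give a simpler proof of this theorem, with the same constant and in the same generality. The slack in the required one-step inequality is a convex function of the comparison point, and the next iterate minimizes it. It is therefore enough to check the inequality at that iterate, where it reduces to the stepsize condition. No subgradients, three-point identity or proximal-point reformulation are needed. The argument extends to the relaxed and inertial algorithms, and for the latter it allows arbitrary nondecreasing weights.
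\end{abstract}

\section{Introduction}
This note concerns the problem
\[ \min_{x\in\bbX}\max_{y\in\bbY}\cL(x,y), \]
with $\cL$ convex in $x$ and concave in $y$. For $z=(x,y)$ and $z'=(x',y')$, put
\[ G(z',z)=\cL(x',y)-\cL(x,y'). \]
This function is convex in $z'$, and $\sup_z G(z',z)$ is the \emph{saddle-point residual} of $z'$. Zero-sum games and variational imaging models are standard instances, and the primal-dual algorithm (PDA) \cite{cp11,condat,vu,cp16} is a standard solver. Chambolle and Pock \cite{cp16} proved an $O(1/T)$ bound for the uniform averages of its iterates $z^t=(x^t,y^t)$. Since late iterates tend to be more accurate than early ones, Gao, Kroer and Goldfarb \cite{gkg} proposed the \emph{increasing averages}
\begin{equation}\label{eq:avg}
\bar z^T=(\bar x^T,\bar y^T)=\frac1{S_T}\sum_{t=1}^T w_tz^t,\qquad S_T=\sum_{t=1}^Tw_t,\qquad 0<w_1\le w_2\le\cdots.
\end{equation}
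Their main result \cite[Theorem 1]{gkg} says that the weights $w_t=t^q$ retain the $O(1/T)$ rate.

The proof in \cite{gkg} starts from a nine-term estimate for a generic primal-dual iteration, quoted from \cite[Lemma 1]{cp16}. That estimate is regrouped into a one-step inequality, which is then summed by parts. Shorter derivations of the one-step inequality rest on He and Yuan's view of PDA as a proximal point method \cite{hy}. Jiang and Vandenberghe \cite[\S5.1]{jv} extend this view to Bregman distances with a smooth term. For quadratic distances, Lu and Yang \cite{ly} obtain the uniform-average bound in four lines once the reformulation is in place. The recent large-stepsize analysis of Dai and Yan \cite[\S5.1]{dy} shares the pattern of all these arguments: extract subgradients from the updates, bound $G$ by inner products, and convert the inner products into distances by an identity.

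\paragraph{Summary of contributions}
We prove \cite[Theorem 1]{gkg} without this passage to inner products and back. We write down the slack of the desired inequality and expand it, ignoring constants. What appears is the objective that PDA has just minimized, less a term that vanishes to first order at the minimizer. The inequality therefore needs checking at one point only. The one-step inequality itself is due to Chambolle and Pock; our contribution is the way it is reached. We also derive the rates of \cite{gkg} for the relaxed and inertial variants. For the inertial variant we remove the recursive restriction on the weights and lower the constant. We do not revisit the linesearch and mirror-type results of \cite{gkg}.

\paragraph{Organization}
Section \ref{sec:pda} contains the whole proof of the main theorem and compares it with earlier ones. Section \ref{sec:ext} states the results for the two variants, which are proved in the appendix.

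\section{The primal-dual algorithm}\label{sec:pda}
\paragraph{Problem setup and notation}
The setting is that of \cite{cp16,gkg}. The spaces $\bbX,\bbY$ are finite-dimensional with arbitrary norms, $K:\bbX\to\bbY^*$ is linear, and
\[ \cL(x,y)=\langle Kx,y\rangle+f(x)+g(x)-h^*(y). \]
Here $g,h^*$ are proper, closed and convex, and $f$ is convex with $L_f$-Lipschitz gradient. Let $\cZ=\dom g\times\dom h^*$.

For differentiable $\psi$, write $D_\psi(v,v')=\psi(v)-\psi(v')-\langle\nabla\psi(v'),v-v'\rangle$. Let $D_\bbX,D_\bbY$ be the divergences of differentiable, $1$-strongly convex functions $\psi_\bbX,\psi_\bbY$ whose domains contain $\dom g$ and $\dom h^*$, respectively. Convexity of $f$, integration of the Lipschitz bound along a segment, and strong convexity of $\psi_\bbX$ give, in that order,
\begin{equation}\label{eq:smooth}
0\le D_f(x,x')\le\tfrac{L_f}2\|x-x'\|^2\le L_fD_\bbX(x,x').
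\end{equation}
For stepsizes $\tau,\sigma>0$, define
\begin{gather*}
D(z,z')=\tfrac1\tau D_\bbX(x,x')+\tfrac1\sigma D_\bbY(y,y'),\\
A(z,z')=D(z,z')-\langle K(x-x'),y-y'\rangle,\qquad \Omega=\sup_{z,z'\in\cZ}A(z,z').
\end{gather*}
One step $z^+=\PD(z^-)$ consists of the two minimizations
\begin{equation}\label{eq:step}
\begin{aligned}
x^+&=\argmin_x\big\{g(x)+\langle\nabla f(x^-),x\rangle+\langle Kx,y^-\rangle+\tfrac1\tau D_\bbX(x,x^-)\big\},\\
y^+&=\argmin_y\big\{h^*(y)-\langle K(2x^+-x^-),y\rangle+\tfrac1\sigma D_\bbY(y,y^-)\big\}.
\end{aligned}
\end{equation}
PDA starts from $z^0\in\cZ$ and sets $z^t=\PD(z^{t-1})$. (Feasibility of $z^0$ is implicit in \cite{gkg} and cannot be dropped; see Appendix \ref{app:start}.)

\begin{lemma}\label{lem}
If $z^+=\PD(z^-)$, then $z^+$ minimizes over $\cZ$ the function
\[ R(z)=A(z,z^-)-A(z,z^+)-G(z^+,z)-D_f(x,x^-). \]
\end{lemma}
\begin{proof}
Write $\doteq$ for equality up to terms independent of $z$. By the definitions,
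\begin{align*}
A(z,z^-)-A(z,z^+)&\doteq D(z,z^-)-D(z,z^+)+\langle Kx,y^--y^+\rangle+\langle K(x^--x^+),y\rangle,\\
-G(z^+,z)-D_f(x,x^-)&\doteq g(x)+h^*(y)+\langle\nabla f(x^-),x\rangle+\langle Kx,y^+\rangle-\langle Kx^+,y\rangle.
\end{align*}
The first line is affine in $z$, since $\psi_\bbX(x)$ and $\psi_\bbY(y)$ cancel, so $R$ is convex. Adding the lines shows that $R+D(\cdot,z^+)$ is, up to a constant, the sum of the two objectives in \eqref{eq:step}. It is thus minimized at $z^+$. For $z\in\cZ$ and $z_\epsilon=z^++\epsilon(z-z^+)$, these two facts give
\[ R(z)-R(z^+)\ \ge\ \frac{R(z_\epsilon)-R(z^+)}{\epsilon}\ \ge\ -\frac{D(z_\epsilon,z^+)}{\epsilon}\ \longrightarrow\ 0\qquad(\epsilon\downarrow0), \]
where the limit holds by the definition of the gradient.
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{gkg}}]\label{thm:main}
Suppose that the stepsizes satisfy
\begin{equation}\label{eq:cond}
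A(z,z')\ge L_fD_\bbX(x,x')\qquad\text{for all }z,z'\in\cZ.
\end{equation}
Then the averages \eqref{eq:avg} of the PDA iterates with $w_t=t^q$, $q\ge0$, satisfy
\[ \cL(\bar x^T,y)-\cL(x,\bar y^T)\le\frac{(q+1)\Omega}{T}\qquad\text{for all }T\ge1,\ (x,y)\in\bbX\times\bbY. \]
\end{theorem}
\begin{proof}
We may assume that $\Omega<\infty$, and that $z=(x,y)\in\cZ$, since otherwise the left side is $-\infty$. For $(z^-,z^+)=(z^{t-1},z^t)$, Lemma \ref{lem}, \eqref{eq:smooth} and \eqref{eq:cond} give
\[ R(z)\ge R(z^t)=A(z^t,z^{t-1})-D_f(x^t,x^{t-1})\ge0. \]
As $D_f\ge0$, it follows that $G(z^t,z)\le b_t-b_{t-1}$, where $b_t=\Omega-A(z,z^t)\in[0,\Omega]$. Set $w_0=0$. By Jensen's inequality and $w_t\ge w_{t-1}$,
\begin{equation}\label{eq:sum}
S_T\,G(\bar z^T,z)\le\sum_{t=1}^Tw_t(b_t-b_{t-1})\le\sum_{t=1}^T(w_tb_t-w_{t-1}b_{t-1})=w_Tb_T.
\end{equation}
Finally, $w_Tb_T\le T^q\Omega$ and $S_T\ge\int_0^Ts^q\,ds=T^{q+1}/(q+1)$.
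\end{proof}

Since \eqref{eq:sum} holds for all nondecreasing weights, so does the bound $\Omega w_T/S_T$. Moreover, $w_T/S_T\le(q+1)/T$ whenever $w_t/t^q$ is nonincreasing, because then $w_t/w_T\ge(t/T)^q$ for $t\le T$.

\paragraph{Comparison with earlier proofs}
The shortest other proof we know of Theorem \ref{thm:main} combines \cite{jv}, \cite{ly} and the summation in \cite{gkg}. Before using the stepsize condition, it takes five steps:
\begin{enumerate}
\item Turn both minimizations into inclusions by the subdifferential sum rule.
\item Introduce $\Phi(z)=\frac1\tau\psi_\bbX(x)+\frac1\sigma\psi_\bbY(y)-\langle Kx,y\rangle-f(x)$ and rearrange the inclusions into $\nabla\Phi(z^-)-\nabla\Phi(z^+)\in\partial_x\cL(z^+)\times\partial_y(-\cL)(z^+)$.
\item Bound $G(z^+,z)$ by an inner product, using two subgradient inequalities.
\item Convert this inner product into divergences by the three-point identity.
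\item Verify that $D_\Phi=A-D_f$.
\end{enumerate}
In Lemma \ref{lem}, the difference quotient replaces step 1 together with the proof of the sum rule, and the two-line expansion replaces step 2. Steps 3--5 disappear: the remainder term that they compute is obtained by substituting $z=z^+$ into $R$.

The individual tools are classical. The difference quotient is the usual proof of first-order optimality, which also underlies the three-point inequality of \cite{ct,tseng}. Here it is applied once, to the entire primal-dual slack. Subtracting $D_f$ from the distance is a device found in \cite{zls,jv}. Line \eqref{eq:sum} is the weighted sum of \cite{gkg}, written with $\Omega-A$ so that it telescopes directly.

\section{Extensions of PDA}\label{sec:ext}
As in \cite{cp16,gkg}, the two variants use Euclidean norms and $\psi_\bbX,\psi_\bbY=\frac12\|\cdot\|^2$. Then $A(z,z')=Q(z-z')$, where
\[ Q(z)=\tfrac1{2\tau}\|x\|^2+\tfrac1{2\sigma}\|y\|^2-\langle Kx,y\rangle. \]
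Each variant requires, for its own value of $\kappa>0$, the stepsize condition
\begin{equation}\label{eq:kappa}
\Big(\frac1\tau-\frac{L_f}{\kappa}\Big)\frac1\sigma\ge\|K\|^2.
\end{equation}
In both theorems the weights are arbitrary, positive and nondecreasing.

\paragraph{Relaxed primal-dual algorithm}
This method computes $\zeta^{t+1}=\PD(z^t)$ and $z^{t+1}=(1-\rho_t)z^t+\rho_t\zeta^{t+1}$. Since $z^t$ may leave $\cZ$, we use $\Omega'=\sup_{z\in\cZ,\,t\ge0}Q(z-z^t)$. Taking $w_t=t^q$ below gives the rate of \cite[Theorem 2]{gkg}.

\begin{theorem}\label{thm:relax}
Let $0<\rho_t\le\rho_{t+1}\le\rho<2$, and let \eqref{eq:kappa} hold with $\kappa=2-\rho$. Then $\bar\zeta^T=S_T^{-1}\sum_{t=1}^Tw_t\zeta^t$ satisfies
\[ G(\bar\zeta^T,z)\le\frac{\Omega'}{\rho_0}\cdot\frac{w_T}{S_T}\qquad\text{for all }T\ge1,\ z\in\cZ. \]
\end{theorem}

\paragraph{Inertial primal-dual algorithm}
This method starts from $z^{-1}=z^0\in\cZ$ and computes $\zeta^t=z^t+\alpha_t(z^t-z^{t-1})$ and $z^{t+1}=\PD(\zeta^t)$.

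\begin{theorem}\label{thm:inertial}
Let $0\le\alpha_t\le\alpha_{t+1}\le\alpha<1/3$, and let \eqref{eq:kappa} hold with $\kappa=(1-3\alpha)/(1-\alpha)^2$. Then
\[ G(\bar z^T,z)\le\frac{1+\alpha^2}{1-\alpha}\,\Omega\cdot\frac{w_T}{S_T}\qquad\text{for all }T\ge1,\ z\in\cZ. \]
\end{theorem}

This implies the rate $(q+1)(2-\alpha_0)\Omega/T$ of \cite[Theorem 3]{gkg}. Indeed, that theorem assumes \eqref{eq:kappa} with the smaller value $\kappa=(1-3\alpha)/(1+\alpha)^2$, its weights are nondecreasing with $w_t/t^q$ nonincreasing, and $(1+\alpha^2)/(1-\alpha)<5/3<2-\alpha_0$. It also caps $w_{t+1}/w_t$ in terms of the stepsizes and inertial parameters. We avoid the cap by collecting the inertial terms into one potential before introducing the weights. The potential is of the type used by Alvarez and Attouch \cite{aa} and by Lorenz and Pock \cite[Theorem 2]{lp} to prove convergence of the iterates. The ratio $(1-3\alpha)/(1-\alpha)^2$ also appears in \cite{lp}.

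\section{Conclusion}
Each PDA step minimizes the slack of its own one-step inequality, and the stepsize condition makes that minimum nonnegative. This observation and a telescoping sum prove the increasing-averaging theorem of Gao, Kroer and Goldfarb. With a change of potential, the same two steps cover relaxation and inertia for all nondecreasing weights.

\appendix
\section{Proofs and remarks}
\subsection{The starting point}\label{app:start}
The proof in \cite{gkg} bounds $A(z,z^0)$ by $\Omega$, and so treats $z^0$ as a point of $\cZ$. Without this convention the statement is false. Take $\bbX=\bbY=\mathbb R$, $K=0$, $f=0$, $\tau=\sigma=1$ and Euclidean distances. Let $h^*$ be the indicator of $\{0\}$, and let $g(x)=(q+1)x$ on $[0,1]$ and $+\infty$ elsewhere. Then $\Omega=1/2$. From $z^0=(q+2,0)$ we reach $z^1=(1,0)$, whose residual is $q+1>(q+1)\Omega$.

\subsection{Two facts about the Euclidean setting}
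Minimizing over $y$ and using \eqref{eq:kappa} gives
\[ Q(z)\ge\tfrac12\big(\tfrac1\tau-\sigma\|K\|^2\big)\|x\|^2\ge\tfrac{L_f}{2\kappa}\|x\|^2\ge0. \]
Lemma \ref{lem} does not require $z^-\in\cZ$. Together with \eqref{eq:smooth}, it gives, for any $z^-$, $z^+=\PD(z^-)$ and $z\in\cZ$,
\begin{equation}\label{eq:euclid}
G(z^+,z)\le Q(z-z^-)-Q(z-z^+)-(1-\kappa)Q(z^+-z^-).
\end{equation}
Also, like every quadratic form, $Q$ satisfies
\begin{equation}\label{eq:quad}
Q\big((1-s)u+sv\big)=(1-s)Q(u)+sQ(v)-s(1-s)Q(u-v)\qquad(s\in\mathbb R).
\end{equation}
In the next two proofs, fix $z\in\cZ$ and put $a_t=Q(z-z^t)$. We may assume that $\Omega'$, respectively $\Omega$, is finite.

\subsection{Proof of Theorem \ref{thm:relax}}
Use \eqref{eq:euclid} with $\kappa-1=1-\rho\le1-\rho_t$, and then \eqref{eq:quad} with $s=\rho_t$, $u=z-z^t$, $v=z-\zeta^{t+1}$:
\[ G(\zeta^{t+1},z)\le a_t-Q(z-\zeta^{t+1})+(1-\rho_t)Q(\zeta^{t+1}-z^t)=\frac{a_t-a_{t+1}}{\rho_t}\le\frac{a_t}{\rho_t}-\frac{a_{t+1}}{\rho_{t+1}}. \]
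Hence \eqref{eq:sum} applies to the points $\zeta^t$ with $b_t=\Omega'/\rho_0-a_t/\rho_t\in[0,\Omega'/\rho_0]$. \qed

\subsection{Proof of Theorem \ref{thm:inertial}}
Put
\[ e_t=Q(z^t-z^{t-1}),\qquad c=(1-\kappa)(1-\alpha)=\frac{\alpha(1+\alpha)}{1-\alpha},\qquad V_t=a_t-\alpha_ta_{t-1}+ce_t. \]
Apply \eqref{eq:quad} with $(s,u,v)=(-\alpha_t,\,z-z^t,\,z-z^{t-1})$, and again with $s=\alpha_t$, $u=z^{t+1}-z^t$, $u-v=z^t-z^{t-1}$. Since $Q\ge0$ and $\alpha_t\le\alpha<1/2$, this yields
\begin{align*}
Q(z-\zeta^t)&\le(1+\alpha_t)a_t-\alpha_ta_{t-1}+\alpha(1+\alpha)e_t,\\
Q(z^{t+1}-\zeta^t)&\ge(1-\alpha_t)e_{t+1}-\alpha_t(1-\alpha_t)e_t\ge(1-\alpha)(e_{t+1}-\alpha e_t).
\end{align*}
Substitute both into \eqref{eq:euclid}. As $1-\kappa\ge0$, $\alpha(1+\alpha)+c\alpha=c$ and $\alpha_t\le\alpha_{t+1}$,
\[ G(z^{t+1},z)\le(1+\alpha_t)a_t-\alpha_ta_{t-1}-a_{t+1}+c(e_t-e_{t+1})\le V_t-V_{t+1}. \]
All $z^t$ lie in $\cZ$, so $V_t\le(1+c)\Omega$. For the lower bound, use \eqref{eq:quad} with $s=\alpha_t$, $u=z-z^t$, $v=z^{t-1}-z^t$, and the inequality $c\ge\alpha_t/(1-\alpha_t)$:
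\[ 0\le(1-\alpha_t)(a_t-\alpha_ta_{t-1})+\alpha_te_t\le(1-\alpha_t)V_t. \]
Thus \eqref{eq:sum} applies with $b_t=(1+c)\Omega-V_t\in[0,(1+c)\Omega]$, and $1+c=(1+\alpha^2)/(1-\alpha)$. \qed

\end{document}
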